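# The Computational Price of Modeling Uncertainty in Batch Model-Free Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Σ-GIRL recovers a reward function from a batch of demonstrations by minimizing the policy gradient, measured in units of its own estimation noise. Since the noise depends on the reward, the objective is non-convex. We ask how well it can be minimized in a given amount of time. Suppose that the gradient covariance varies by at most a factor $\kappa$ across rewards. For $q$ reward features and any $T\ge1$, we obtain the approximation ratio $1+O(\kappa/T)$ by solving at most $q^T$ convex problems. Under the Gap Exponential Time Hypothesis, no algorithm whose running time is a polynomial of degree $T$ does better than $1+\Omega(\kappa/T)$, for any $\kappa\ge2$. When $\kappa$ is unrestricted, the barrier becomes statistical: on some problems Σ-GIRL needs one trajectory, while every polynomial-time estimator fails unless NP = RP. Finally, we show that this cannot happen with REINFORCE gradients, which admit an approximation ratio independent of $\kappa$.

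## 1 Introduction

Inverse Reinforcement Learning (IRL) looks for a reward under which a demonstrated behavior is optimal. When the environment can be neither queried nor modeled, one can exploit the fact that the expert's policy gradient vanishes. GIRL (Pirotta and Restelli, 2016) minimizes the norm of the estimated gradient, which is a convex problem. Σ-GIRL (Ramponi et al., 2020) weights that norm by the inverse covariance of the estimate. This turns it into a likelihood, which can also be used to cluster experts by intention.

The weighting destroys convexity. Ramponi et al. (2020) identify a family of covariance models for which convexity survives, propose to approximate the covariance within it, and bound the resulting additive gap. Their statistical guarantee, however, concerns the global minimizer of the non-convex objective. This raises a question: *how much of the benefit of modeling the covariance is available to an efficient algorithm?*

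We answer it in terms of the factor $\kappa$ that separates the covariance from the convex family. The convex surrogate has approximation ratio $\kappa$ (Section 3). Our main result is that the best ratio attainable in time $N^{\Theta(T)}$, on inputs of length $N$, is

$$1+\Theta(\kappa/T)\qquad\text{for all }\kappa\ge2\text{ and }T\ge1.$$

The upper bound comes from a new algorithm, and the lower bound assumes Gap-ETH (Section 4). We then remove the restriction on $\kappa$ and show that the number of trajectories lost by efficient algorithms depends on the gradient estimator (Section 5). Earlier work is discussed in Section 6, and Appendix A contains the proofs.

## 2 Preliminaries

**Inverse Reinforcement Learning** Policies have parameters $\theta\in\mathbb R^d$. Rewards are linear in $q\ge2$ features, with weights in the simplex $\Delta=\{\omega\in\mathbb R^q_+:\|\omega\|_1=1\}$. The expected return is $\omega^\top\psi(\theta)$, where $\psi$ denotes the feature expectations. Let $G^E\in\mathbb R^{d\times q}$ be the Jacobian of $\psi$ at the expert's policy. The expert's weights satisfy $G^E\omega^E=0$. From $n$ trajectories one computes an estimate $G$ of $G^E$, whose covariance is modeled as $\Sigma/n$.

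**Σ-GIRL** Let $\Sigma\in\mathbb R^{dq\times dq}$ be positive semidefinite, with $d\times d$ blocks $\Sigma_{jl}$, and write $\|x\|_P^2=x^\top Px$. Σ-GIRL minimizes over $\Delta$ the function

$$F(\omega)=\|G\omega\|^2_{S(\omega)^{-1}},\qquad S(\omega)=(\omega\otimes I_d)^\top\Sigma\,(\omega\otimes I_d).\tag{1}$$

We assume $S(\omega)\succ0$ on $\Delta$ and denote the minimum by $F^*$. For positive definite $\Sigma$, $F(\omega)$ is the least value of $\|\mathrm{vec}(G-M)\|^2_{\Sigma^{-1}}$ subject to $M\omega=0$ (Ramponi et al., 2020, Theorem 4.1).

**Approximation and Complexity** An algorithm has *ratio* $\alpha$ if it returns $\widehat\omega\in\Delta$ with $F(\widehat\omega)\le\alpha F^*$. Inputs are rational and have encoding length $N$.

The Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that there are $\delta,\varepsilon>0$ with the following property. No algorithm running in time $O(2^{\delta m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\varepsilon m$ clauses. Its randomized version gives the same conclusions for randomized algorithms.

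## 3 Convex approaches to Σ-GIRL

The convex family of Ramponi et al. (2020, Corollary 4.1) consists of the matrices $\Sigma=\mathbb 1\mathbb 1^\top\otimes Q$. For these, $S(\omega)=Q$ on all of $\Delta$. We measure the departure from this family multiplicatively.

**Definition 3.1.** *$\Sigma$ has spread $\kappa$ with respect to $Q\succ0$ if $Q\preceq S(\omega)\preceq\kappa Q$ for all $\omega\in\Delta$.*

We treat $Q$ and $\kappa$ as part of the input. If $\Sigma\succ0$, a valid pair is available in closed form. With $W=\mathbb 1\otimes I_d$, the matrix $Q=(W^\top\Sigma^{-1}W)^{-1}$ satisfies $\Sigma\succeq WQW^\top$, which gives the lower inequality. Since $S$ is matrix convex, $\kappa=\max_j\lambda_{\max}(Q^{-1}\Sigma_{jj})$ gives the upper one.

By definition,
$$F(\omega)\le\|G\omega\|^2_{Q^{-1}}\le\kappa F(\omega).$$
Minimizing the convex function in the middle therefore has ratio $\kappa$.

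Ratios have a statistical meaning. Let $D(\omega)=\|G^E\omega\|^2_{S(\omega)^{-1}}$. In the Gaussian model of Σ-GIRL, $nD(\omega)/2$ is the Kullback–Leibler divergence from the truth to the nearest model in which $\omega$ explains the expert. Thus $D(\omega)$ measures the evidence that one trajectory carries against $\omega$.

**Proposition 3.1.** *If $G$ is unbiased, $\mathrm{Cov}[\mathrm{vec}\,G]\preceq\Sigma/n$, and $F(\widehat\omega)\le\alpha F^*$, then $\mathbb E[D(\widehat\omega)]\le4\alpha dq/n$.*

A solver with ratio $\alpha$ thus recovers the guarantee of the exact minimizer from $\alpha$ times as many trajectories.

## 4 Branching Σ-GIRL

Our algorithm maintains a corrected Jacobian $M$ and a multiplier $\lambda$ for the constraint $M\omega=0$. Together they define a convex quadratic upper bound on $F$. Minimizing this bound produces $q$ possible updates of $(M,\lambda)$, one per reward feature.

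The key fact is that the average of these updates under a *globally optimal* weight vector makes progress toward the global solution. That vector is unknown, but it lies in the simplex, so at least one update makes as much progress as the average. We try all of them.

Below, $e_j$ is the $j$-th basis vector of $\mathbb R^q$ and $(\cdot)_j$ is the $j$-th block of length $d$.

> **Algorithm 1** Branching Σ-GIRL
>
> **input:** $G,\Sigma,Q,\kappa$, depth $T$
>
> Set $c=48\kappa$, $\eta_t=\frac{2}{t+c+1}$ and $\eta'_t=\frac{t+c}{c(T+c)}$. Level $0$ has the single node $(v,\lambda)=(0,0)\in\mathbb R^{dq}\times\mathbb R^d$.
>
> **for** $t=0,\dots,T-1$ and each node $(v,\lambda)$ of level $t$ **do**
>
> 1. Define $M$ by $\mathrm{vec}\,M=\mathrm{vec}\,G-\Sigma v$.
> 2. Compute a candidate
> $$\omega\in\arg\min_{\omega\in\Delta}\ 2\lambda^\top M\omega+2\|M\omega\|^2_{Q^{-1}}+\|v-\omega\otimes\lambda\|^2_\Sigma .$$
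> 3. Set $x=v-\omega\otimes\lambda$. For $j=1,\dots,q$, create the child
> $$\Big(v+\eta_t\big[e_j\otimes(\lambda+2Q^{-1}M\omega)-x-v\big],\ \ \lambda+\eta'_tQ^{-1}(\Sigma x)_j\Big).$$
>
> **return** the candidate with the smallest value of $F$

After completing the square, step 2 is a least-squares problem over $\Delta$, that is, an instance of GIRL.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *If $\Sigma$ has spread $\kappa$ with respect to $Q$, Algorithm 1 solves at most $q^T$ convex quadratic programs, can be implemented in time $N^{O(T)}$, and returns $\widehat\omega$ with*
$$F(\widehat\omega)\le\Big(1+\frac{660\,\kappa}{T}\Big)F^*.$$

The theorem assumes nothing about $G$, and the depth does not depend on $d$. The latter fact matters with multiple intentions. For each cluster, the M-step of Ramponi et al. (2020) minimizes a positive combination $\sum_iw_iF_i$ of the experts' objectives. This is problem (1) with stacked Jacobians and $S=\mathrm{diag}(S_i/w_i)$. Its spread with respect to $\mathrm{diag}(Q_i/w_i)$ is the largest individual spread.

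**Corollary 4.1.** *If every expert's covariance has spread $\kappa$, Theorem 4.1 holds for the M-step objective of each cluster, whatever the number of experts.*

The trade-off in Theorem 4.1 is optimal over its whole range.

**Theorem 4.2.** *Assume Gap-ETH. There is a constant $c_0>0$ such that, for every rational $\kappa\ge2$ and every integer $T\ge1$, no algorithm running in time $O(N^T)$ has ratio $1+c_0\kappa/T$ on all instances of spread $\kappa$. The constant in $O(\cdot)$ may depend on $\kappa$ and $T$.*

In particular, ratio $1+\epsilon$ takes time $N^{\Theta(\kappa/\epsilon)}$ for $0<\epsilon\le1$. At the other end, for large $\kappa$ the ratio of the convex surrogate can be divided by any fixed constant in polynomial time, but no fixed polynomial achieves ratio $o(\kappa)$.

## 5 Σ-GIRL with Unbounded Spread

When $\kappa$ may grow with the input, P ≠ NP suffices for a lower bound.

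**Proposition 5.1.** *For every $\eta\in(0,1)$, achieving ratio $\kappa^{1-\eta}$ on all instances is NP-hard.*

One might hope to estimate the reward equally well without minimizing (1). The next result excludes this, even when the Gaussian model is exact.

**Theorem 5.1.** *There is a family of IRL problems with $d\le\mathrm{poly}(q)$ and the following properties. The expert is optimal for exactly one $\omega^E\in\Delta$. Each trajectory provides an unbiased Gaussian estimate of $G^E$ with known covariance $\Sigma\succ0$. Moreover:*

1. *From one trajectory, the minimizer of (1) satisfies $\mathbb E\|\widehat\omega-\omega^E\|_1\le2^{-q}$.*
2. *Unless NP = RP, no randomized algorithm running in time $\mathrm{poly}(q)$ achieves $\|\widehat\omega-\omega^E\|_1<1/2$ with probability $2/3$ throughout the family. This holds even if it knows $\Sigma$ and the expert's policy and draws trajectories at will.*

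The most common gradient estimator escapes this obstruction. REINFORCE without a baseline (Williams, 1992) estimates the Jacobian from one trajectory by the rank-one matrix $sf^\top$, where $s$ is the total score and $f$ the discounted feature sum. Its second moment, true or empirical, has the form

$$\Sigma=\mathbb E\big[(f\otimes s)(f\otimes s)^\top\big].\tag{2}$$

Replacing the empirical covariance by the empirical second moment changes $F$ into $F/(1+F)$, by the Sherman–Morrison formula. The minimizers are therefore the same.

**Theorem 5.2.** *If $\Sigma$ has the form (2), a randomized algorithm achieves ratio $O(d^2q^2\log q)$ in expected polynomial time, whatever the value of $\kappa$. It does not need the decomposition (2).*

The true second moment dominates the true covariance, so Proposition 3.1 applies to it. With $D$ defined by the true REINFORCE covariance, we obtain
$$\mathbb E\left[\frac{D(\widehat\omega)}{1+D(\widehat\omega)}\right]=O\left(\frac{d^3q^3\log q}{n}\right).$$
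For this guarantee, computational efficiency costs only a polynomial factor in trajectories.

## 6 Related Works

The closest work is Ramponi et al. (2020), which introduced objective (1) and its convex surrogate. The gap of the surrogate is fixed by $\Sigma$ and $G$ and does not shrink with more computation. Sample-complexity analyses of IRL (e.g., Komanduru and Honorio, 2021; Metelli et al., 2023) study other formulations and do not address this objective.

Problem (1) is the continuously updated GMM criterion (Hansen et al., 1996) for linear moments, and also a weighted low-rank approximation (Manton et al., 2003). Hardness is known for several of its relatives: structured distance to singularity (Poljak and Rohn, 1993; Fu, 1997), MinRank (Buss et al., 1999), and entrywise weighted approximation (Gillis and Glineur, 2011). Proposition 5.1 is in the spirit of these results.

On the algorithmic side, Razenshteyn et al. (2016) treat entrywise weights in time exponential in the target rank, which here is $q-1$. Cifuentes (2021) gives a semidefinite relaxation that is exact for sufficiently small noise. Sparsification yields additive approximation schemes for quadratic and bilinear problems on the simplex (Bomze and de Klerk, 2002; Barman, 2015). We know of no earlier multiplicative approximation scheme for (1) with growing $d$ and $q$, nor of a matching lower bound.

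Several of our tools are borrowed. Enumerating the answers of an oracle that knows the optimum is used for clustering by Bădoiu et al. (2002). Our step sizes follow Lacoste-Julien et al. (2012). Grouping clauses is standard in Gap-ETH reductions (Chalermsook et al., 2017). Gaussian rounding with small-ball estimates appears in Luo et al. (2007). The tractability of matrix spaces generated by rank-one matrices is a theme going back to Lovász (1989).

## 7 Discussion and Conclusions

Under Gap-ETH, we have determined the trade-off between time and accuracy for Σ-GIRL up to constants. It is governed by how much the gradient noise varies across rewards. We have also shown that the statistical benefit of a general covariance can be out of reach of every efficient estimator, while for REINFORCE the loss is at most polynomial.

These are worst-case results. The constant in Theorem 4.1 is not optimized, and we make no claim about the practical performance of Algorithm 1. The best ratio for matrices of the form (2) remains open.

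## A Proofs

Factor $\Sigma=BB^\top$. Let $B_1,\dots,B_q$ be the blocks of $d$ rows of $B$, and put $B(\omega)=\sum_j\omega_jB_j$. Then $S(\omega)=B(\omega)B(\omega)^\top$, and for every $g\in\mathbb R^d$,

$$\|g\|^2_{S(\omega)^{-1}}=\min\{\|z\|^2:B(\omega)z=g\}.\tag{3}$$

### A.1 Proof of Proposition 3.1

Take $B=\Sigma^{1/2}$. The covariance bound lets us write $\mathrm{vec}(G-G^E)=B\xi$ with $\mathbb E\|\xi\|^2\le dq/n$. Then $(G-G^E)\omega=B(\omega)\xi$, so (3) gives $|\sqrt{F(\omega)}-\sqrt{D(\omega)}|\le\|\xi\|$ for all $\omega\in\Delta$. Since $D(\omega^E)=0$,
$$\sqrt{D(\widehat\omega)}\le\sqrt{\alpha F(\omega^E)}+\|\xi\|\le2\sqrt\alpha\,\|\xi\|.$$
Square and take expectations. ∎

### A.2 Proof of Theorem 4.1

Multiply $G$ and each $B_j$ by $Q^{-1/2}$, and multiply $\lambda$ and each block of $v$ by $Q^{1/2}$. This preserves $F$ and transforms the algorithm into its version with $Q=I$. We may thus assume $S(\omega)\succeq I$ and $\|B(\omega)\|^2\le\kappa$ on $\Delta$.

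For a node $(v,\lambda)$, put $z=B^\top v$ and
$$r(\omega)=G\omega-B(\omega)z,\qquad y(\omega)=z-B(\omega)^\top\lambda,$$
$$U(\omega)=\|z\|^2+2\lambda^\top r(\omega)+2\|r(\omega)\|^2+\|y(\omega)\|^2.$$
Step 2 minimizes $U$. If $r,y$ denote the values at the candidate, the $j$-th child corresponds to $(z+\eta_tp_j,\ \lambda+\eta'_ts_j)$, where
$$p_j=B_j^\top(\lambda+2r)-y-z,\qquad s_j=B_jy.$$

**Lemma A.1.** *$F\le U$ on $\Delta$.*

*Proof.* Fix $\omega$ and let $h=B(\omega)^\top S(\omega)^{-1}r(\omega)$. Then $B(\omega)h=r(\omega)$ and $\|h\|\le\|r(\omega)\|$. By (3),
$$F(\omega)\le\|z+h\|^2=\|z\|^2+2\lambda^\top r(\omega)+2y(\omega)^\top h+\|h\|^2\le U(\omega).\qquad∎$$

Fix a global minimizer $\omega^*$ of $F$ and set
$$B_*=B(\omega^*),\qquad\lambda^*=S(\omega^*)^{-1}G\omega^*,\qquad z^*=B_*^\top\lambda^*.$$
Then $B_*z^*=G\omega^*$ and $\|\lambda^*\|^2\le\|z^*\|^2=F^*$. Write $\bar z=z^*-z$ and $\bar\lambda=\lambda^*-\lambda$.

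**Lemma A.2.** *At every node, with candidate $\omega$, there is an index $j$ such that*
$$2p_j^\top\bar z+2s_j^\top\bar\lambda\ \ge\ F(\omega)-F^*+\|\bar z\|^2+\|r\|^2+\|y\|^2.$$

*Proof.* We have $r(\omega^*)=B_*\bar z$ and $y(\omega^*)=B_*^\top\bar\lambda-\bar z$. The derivative of $U$ at $\omega$ in the direction $\omega^*-\omega$ is nonnegative:
$$2(\lambda+2r)^\top(B_*\bar z-r)+2y^\top(B_*^\top\bar\lambda-\bar z-y)\ge0.$$
Rearranging gives
$$2\big[B_*^\top(\lambda+2r)-y\big]^\top\bar z+2(B_*y)^\top\bar\lambda\ \ge\ U(\omega)-\|z\|^2+2\|r\|^2+\|y\|^2.$$
Substitute $-\|z\|^2=-F^*+2z^\top\bar z+\|\bar z\|^2$ and move $2z^\top\bar z$ to the left. The left side becomes the average $\sum_j\omega_j^*(2p_j^\top\bar z+2s_j^\top\bar\lambda)$. Some index attains at least this average, and Lemma A.1 completes the proof. ∎

**Approximation ratio** Follow the path from the root that always takes the child given by Lemma A.2, and index its quantities by the level $t$. Since $z=y+B(\omega)^\top\lambda$, we have
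$$p_j=(B_j-B(\omega))^\top\lambda+2B_j^\top r-2y.$$
Consequently,
$$\|p_j\|^2\le12\kappa\big(\|\lambda\|^2+\|r\|^2+\|y\|^2\big),\qquad\|s_j\|^2\le\kappa\|y\|^2.\tag{4}$$

Set $w_t=t+c$, $a_t=w_t(w_t-1)/2$ and $b=c(T+c)$. Then $a_{t+1}=a_t+w_t$ and $a_{t+1}\eta_t=b\eta'_t=w_t$. Consider the potential
$$P_t=a_t\|\bar z_t\|^2+b\big(\|\bar\lambda_t\|^2+F^*\big).$$
Expanding the squares in $P_{t+1}$ and applying Lemma A.2 gives
$$P_{t+1}\le P_t-w_t\big(F(\omega_t)-F^*+\|r_t\|^2+\|y_t\|^2\big)+w_t\eta_t\|p_j\|^2+w_t\eta'_t\|s_j\|^2.$$

Since $12\kappa\eta_t\le1/2$ and $\kappa\eta'_t\le1/2$, the negative terms absorb the contributions of $r_t$ and $y_t$ from (4). Since $w_t\eta_t\le2$, the remaining contribution is at most
$$24\kappa\|\lambda_t\|^2\le c\big(\|\bar\lambda_t\|^2+F^*\big)\le P_t/T.$$
Hence
$$P_{t+1}+w_t\big(F(\omega_t)-F^*\big)\le(1+1/T)P_t.$$
All terms are nonnegative, so iterating yields
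$$\sum_{t<T}w_t\big(F(\omega_t)-F^*\big)\le2.72\,P_0.$$

Finally, $P_0\le(c^2/2+2b)F^*\le\frac52bF^*$ and $\sum_{t<T}w_t\ge T(T+c)/2$. Therefore
$$\min_{t<T}F(\omega_t)-F^*\le\frac{13.6\,c}{T}F^*\le\frac{660\,\kappa}{T}F^*.$$

**Running time** Fewer than $q^T$ nodes are processed, and Algorithm 1 uses only rational data. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). In step 2, choose a vertex of the optimal set. It is the unique solution of the linear optimality conditions on its support. By Cramer's rule, encoding lengths then grow by at most a factor $\mathrm{poly}(d,q)$ per level. The total time is $N^{O(T)}$. ∎

### A.3 Encoding a formula

Take a 3-CNF formula with $m$ clauses. Split the clauses into $k\le m$ nonempty groups of size at most $2m/k$. For each group $a$, let $V_a$ be the set of assignments to its variables that satisfy all its clauses. We may assume every $V_a$ is nonempty, since otherwise the formula is unsatisfiable. The reward features are indexed by the disjoint union of the $V_a$, so $q\le k2^{6m/k}$.

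For $\omega\in\Delta$, let $L\omega$ list the following quantities:

- for each group $a$, the number $k\sum_{j\in V_a}\omega_j-\mathbb 1^\top\omega$;
- for each variable shared by two groups, $k$ times the difference between the masses that the two groups put on assignments making it true.

A satisfying assignment defines a vector $\omega^\circ$ with mass $1/k$ on each of its $k$ restrictions. It satisfies $L\omega^\circ=0$ and $\|\omega^\circ\|^2=1/k$.

Call a feature *heavy* if $k\omega_j\ge2/3$.

**Lemma A.3.** *If $\|L\omega\|_\infty\le\tau<1/6$, the heavy features are restrictions of a single assignment.*

*Proof.* A group has at most one heavy feature, because $4/3>1+\tau$. If heavy features of two groups disagreed on a variable, the corresponding entry of $L\omega$ would have magnitude at least $2/3-(1+\tau-2/3)>\tau$. ∎

For parameters $H,\beta>0$, define matrices $\Gamma$ and $A_j$ by
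$$\Gamma\omega=(HL\omega,\ \beta\omega,\ \mathbb 1^\top\omega),\qquad A_jz=(0,\ z,\ z_j)\quad(z\in\mathbb R^q).$$
Let $A$ stack the $A_j$, and let $A(\omega)=\sum_j\omega_jA_j$. On $\Delta$ we have $A(\omega)z=(0,z,\omega^\top z)$ and $\|A(\omega)\|^2\le2$. The middle block ties $z$ to $\beta\omega$, so that the last row tests the value of $\|\omega\|^2$. Minimizing over $z$ gives

$$\rho(\omega)^2:=\min_z\|\Gamma\omega-A(\omega)z\|^2=H^2\|L\omega\|^2+\frac{(1-\beta\|\omega\|^2)^2}{1+\|\omega\|^2}.\tag{5}$$

### A.4 Proofs of Theorem 4.2 and Proposition 5.1

Given rational $\kappa\ge2$ and $\varepsilon\in(0,1]$, set
$$K=\frac{\kappa-1}2,\qquad u=\frac Kk,\qquad\beta=\frac K{1+u},\qquad H=\frac{36}\varepsilon,\qquad\sigma=\frac\varepsilon{12}.$$
Take $G=\Gamma$ and $\Sigma=\mathbb 1\mathbb 1^\top\otimes I+KAA^\top$. Then $S(\omega)=I+KA(\omega)A(\omega)^\top$, so $\Sigma$ has spread $\kappa$ with respect to $I$. By (3),

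$$F(\omega)=H^2\|L\omega\|^2+\min_z\Big\{\frac{\|z\|^2}K+\|z-\beta\omega\|^2+(1-\omega^\top z)^2\Big\}.\tag{6}$$

**Lemma A.4.** *If the formula is satisfiable, then $(1+u)F^*\le1$. If every assignment violates at least $\varepsilon m$ clauses, then $(1+u)F^*\ge1+\sigma^3\kappa/(20k)$.*

*Proof.* In the first case, take $\omega=\omega^\circ$ and $z=\beta\omega^\circ$ in (6). The value is
$$\frac{u}{(1+u)^2}+\frac1{(1+u)^2}=\frac1{1+u}.$$

In the second case, we claim that every $\omega\in\Delta$ satisfies
$$F(\omega)\ge\max\Big\{\frac1{1+(1-\sigma)u},\ \frac{\sigma^2}2\Big\}.\tag{7}$$
This is clear if $H\|L\omega\|\ge1$. Otherwise, Lemma A.3 applies with $\tau=\varepsilon/36$. The groups without a heavy feature then contain at least $\varepsilon m$ clauses, so there are at least $\varepsilon k/2$ such groups.

The sum $\sum_{j\in V_a}(k\omega_j)^2$ is at most $(1+\tau)^2$ for every group, and at most $\frac23(1+\tau)^2$ for a group without a heavy feature. Thus
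$$k\|\omega\|^2\le(1+\tau)^2(1-\varepsilon/6)\le1-\sigma.$$
Dropping the term $\|z-\beta\omega\|^2$ from (6) gives $F(\omega)\ge1/(1+K\|\omega\|^2)$, which implies the first bound in (7). Dropping $\|z\|^2/K$ instead, and using (5) with $\beta\le k$, gives the second.

If $u\le4/\sigma^2$, the first bound yields
$$(1+u)F^*\ge1+\frac{\sigma u}{1+u}\ge1+\frac{\sigma^3u}5.$$
If $u>4/\sigma^2$, the second yields $(1+u)F^*\ge\sigma^2u/2\ge1+\sigma^2u/4$. In both cases the lemma follows from $u\ge\kappa/(4k)$. ∎

**Proof of Theorem 4.2** Let $\delta,\varepsilon$ be the constants of Gap-ETH, with $\varepsilon$ rational. Fix $\kappa$ and $T$, and consider an algorithm running in time $O(N^T)$. For fixed $k$, building the instance, running the algorithm and evaluating $F$ at its output take time
$$O\big((m2^{m/k})^{CT}\big)$$
for an absolute constant $C$. With $C'=\lceil2C/\delta\rceil$ and $k=C'T$, this is $O(2^{\delta m})$.

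Put $c_0=\sigma^3/(40C')$. If the algorithm had ratio $1+c_0\kappa/T$, then by Lemma A.4 the value $F(\widehat\omega)$ would distinguish the two kinds of formulas. This contradicts Gap-ETH. ∎

**Proof of Proposition 5.1** Take $k=m$, $\varepsilon=1/m$ and $\kappa=2^m$. The instance has polynomial size. Lemma A.4 separates satisfiable from unsatisfiable formulas by a factor $\Omega(\kappa/m^4)$, which exceeds $\kappa^{1-\eta}$ for large $m$. ∎

### A.5 Proof of Theorem 5.1

The family is indexed by 3-CNF formulas with exactly one satisfying assignment. Apply Section A.3 with one clause per group, $H=1$ and $\beta=k$. Then $k\le q\le8k$ and $d=O(q^2)$.

**Lemma A.5.** *For all $\omega\in\Delta$, $\|\omega-\omega^\circ\|_1\le24k\,\rho(\omega)$.*

*Proof.* Write $\rho=\rho(\omega)$. We may assume $\rho\le1/(12k)$, since the left side is at most $2$. By (5), $\|L\omega\|_\infty\le\rho$ and $k\|\omega\|^2\ge1-2\rho$.

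Let $\pi_a=\max_{j\in V_a}k\omega_j$, which is at most $1+\rho$. Then
$$(1+\rho)\sum_a\pi_a\ge k^2\|\omega\|^2\ge k(1-2\rho).$$
It follows that, for every $a$,
$$\pi_a\ge k(1-3\rho)-(k-1)(1+\rho)\ge1-4k\rho\ge2/3.$$
By Lemma A.3, the heavy features form a satisfying assignment, which must be the unique one. Therefore $\|\omega-\omega^\circ\|_1=2\sum_j(\omega_j^\circ-\omega_j)_+\le8k\rho$. ∎

**The environment** Define
$$z^\circ=k\omega^\circ,\qquad\mathrm{vec}\,G^E=\mathrm{vec}\,\Gamma-Az^\circ,$$
$$K=4^q(48k)^2dq,\qquad\Sigma=KAA^\top+K^{-1}I.$$
Then $G^E\omega^\circ=0$, and the distance from $G^E\omega$ to the range of $A(\omega)$ is $\rho(\omega)$. By Lemma A.5, $\omega^\circ$ is the only null vector of $G^E$ in $\Delta$.

An episode starts by drawing a matrix $Y$ with $\mathrm{vec}\,Y\sim\mathcal N(\mathrm{vec}\,G^E,\Sigma)$. It visits the states $(t,Y)$ for $t=1,\dots,d$ and then ends. At step $t$, the policy plays two independent signs $a,a'$, each with mean $\tanh\theta_t$. The feature vector is $\gamma^{1-t}(aY_t-aa'\mathbb 1)$, where $Y_t$ is the $t$-th row of $Y$ and $\gamma=1/2$ is the discount factor. The expected return is
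$$\sum_{t=1}^d\big[(G^E\omega)_t\tanh\theta_t-\tanh^2\theta_t\big].$$

The expert plays $\theta=0$, where the Jacobian is $G^E$. This policy is optimal exactly when $G^E\omega=0$, so $\omega^E=\omega^\circ$. An expert trajectory consists of the unbiased estimate $Y$ and independent fair signs.

**Part 1** Since $S(\omega)\preceq KA(\omega)A(\omega)^\top+K^{-1}I$, we have $D(\omega)\ge K\rho(\omega)^2$. Lemma A.5 and Proposition 3.1, with $\alpha=n=1$, give
$$\mathbb E\|\widehat\omega-\omega^E\|_1\le24k\sqrt{4dq/K}=2^{-q}.$$

**Part 2** Without knowing the satisfying assignment, we can simulate trajectories in which $Y$ has mean $\Gamma$ instead of $G^E$. The Kullback–Leibler divergence per trajectory is
$$\tfrac12\|Az^\circ\|^2_{\Sigma^{-1}}\le\frac{\|z^\circ\|^2}{2K}=\frac{k}{2K}.$$
A polynomial-time algorithm reads polynomially many trajectories, each to polynomially many bits. By Pinsker's inequality, its input can be simulated in polynomial time within total variation $o(1)$. An algorithm as in the statement therefore succeeds on simulated data with probability at least $3/5$ for large $q$.

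Now take a uniquely satisfiable formula with $m$ clauses and one of its variables $x$. Append $m$ copies of the clause $x\vee\neg x$. In the appended groups, the mass of $\omega^E$ on "true" minus its mass on "false" is $\pm1/2$, according to the value of $x$. Any estimate with $\ell_1$ error below $1/2$ reveals this sign.

Repeating, taking majorities, and doing so for each variable finds the satisfying assignment in randomized polynomial time. By Valiant and Vazirani (1986), such an algorithm for uniquely satisfiable formulas implies NP = RP. ∎

### A.6 Proof of Theorem 5.2

For a symmetric $q\times q$ matrix $X$, let
$$\mathcal S(X)=\sum_{j,l}X_{jl}\Sigma_{jl}=\mathbb E\big[(f^\top Xf)\,ss^\top\big].$$
Consider the constraints

$$X\succeq0,\qquad X_{jl}\ge0\ \ \forall j,l,\qquad\mathbb 1^\top X\mathbb 1=1,\qquad GXG^\top\preceq t\,\mathcal S(X).\tag{8}$$

For $\omega\in\Delta$, the matrix $X=\omega\omega^\top$ is feasible exactly when $F(\omega)\le t$.

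**Solving the relaxation** Compute $V=\min_\Delta\|G\omega\|^2_{Q^{-1}}$. If $V=0$, its minimizer is optimal. Otherwise $V/\kappa\le F^*\le V$, and we try $t=2^iV/\kappa$ for $i=0,1,\dots$

Once $t\ge2F^*$, the matrix $\omega^*\omega^{*\top}$ satisfies the last constraint with slack at least $(V/\kappa)Q$. Mix it with the interior point $(I+\mathbb 1\mathbb 1^\top)/(q+q^2)$, giving the latter exponentially small weight. This shows that the bounded set (8) contains a relative ball of radius $2^{-\mathrm{poly}(N)}$. The ellipsoid method therefore finds, in polynomial time, a feasible pair $(X,t)$ with $t\le4F^*$.

Since $X\mathbb 1\in\Delta$ and $X\succeq(X\mathbb 1)(X\mathbb 1)^\top$, we also have $\mathcal S(X)\succeq Q\succ0$.

**Rounding** Put $\ell=\sqrt{2\log(8q)}$ and $\nu=1/(16d)$. Draw $\xi\sim\mathcal N(0,I_q)$ and set
$$\omega=\ell\sum_{j:X_{jj}>0}\frac{Xe_j}{\sqrt{X_{jj}}}+X^{1/2}\xi.$$
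Each of the following three events has probability at least $7/8$.

*(i) $\omega\ge0$.* Because $X$ is entrywise nonnegative, the deterministic part of $\omega_j$ is at least $\ell\sqrt{X_{jj}}$. The random part is a centered Gaussian of variance $X_{jj}$. A union bound gives the claim.

*(ii) $\omega\omega^\top\preceq(\ell q+\sqrt{8q})^2X$.* Each vector $Xe_j/\sqrt{X_{jj}}$ is $X^{1/2}$ times a unit vector, and $\|\xi\|^2\le8q$ with probability at least $7/8$.

*(iii) $S(\omega)\succeq\frac{\nu^2}2\mathcal S(X)$.* Call $f$ *bad* if $(f^\top\omega)^2<\nu^2f^\top Xf$. For fixed $f$, the variable $f^\top\omega$ is Gaussian with variance $f^\top Xf$, so $f$ is bad with probability at most $\nu$. Let
$$R=\mathbb E_{f,s}\big[\mathbf 1\{f\text{ bad}\}(f^\top Xf)\,ss^\top\big].$$
Then $\mathbb E_\xi\,\mathrm{tr}(\mathcal S(X)^{-1}R)\le\nu d=1/16$. By Markov's inequality, this trace is at most $1/2$ with probability at least $7/8$. In that case $R\preceq\mathcal S(X)/2$, and the claim follows from $S(\omega)\succeq\nu^2(\mathcal S(X)-R)$.

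With probability at least $5/8$, all three events hold. Then $\omega\ne0$ and
$$G\omega\omega^\top G^\top\preceq(\ell q+\sqrt{8q})^2\,t\,\mathcal S(X)\preceq512\,d^2(\ell q+\sqrt{8q})^2\,t\,S(\omega).$$
Since $F$ is invariant under scaling, $\widehat\omega=\omega/\|\omega\|_1\in\Delta$ satisfies
$$F(\widehat\omega)\le512\,d^2(\ell q+\sqrt{8q})^2\,t=O(d^2q^2\log q)\,F^*.$$
Nonnegativity and the inequality in terms of $t$ can both be checked, so we repeat the rounding until they hold. The expected number of repetitions is at most $8/5$. ∎
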